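# Symmetry Along a Plan of Action

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piermont and Teper show that beliefs in a bandit problem are Bayesian exactly when permuted histories receive equal probability. We ask how much of this axiom can be dropped when there are finitely many actions and outcomes. Beliefs are elicited only along one deterministic plan, and for $k(t)$ arbitrary periods beyond each of its date-$t$ nodes. Symmetry of these data implies Bayesianism along every plan that keeps trying all actions if and only if $\liminf(t-k(t))<\infty$. Below this threshold we measure the failure. With binary actions, forecasts above a fixed small bound, and $k(t)=\lceil\kappa(t+t_0)\rceil$, the worst-case distance from Bayesianism tends to $1-1/M$ as $t_0\to\infty$, for all but countably many $\kappa\in(0,1)$. Here $M$ is a packing number of the simplex of action shares. If $k(t)=o(t)$, beliefs can be singular to those of every Bayesian. For irreducible finite-memory plans and forecasts bounded away from zero, two periods suffice and one does not.

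Key words: Bandit problems; strong exchangeability; counterfactual beliefs; merging; finite memory.

## 1 Introduction

A belief is *counterfactual* if it concerns a history that the plan of the decision maker (DM) will never produce. Piermont and Teper (2016), henceforth PT, characterize Bayesianism in experimentation by the axiom Sym: reordering the action-outcome pairs of a history does not change its probability. They show that Sym holds if and only if beliefs are consistent with a unique strongly exchangeable process.

Sym ranges over all histories of all plans, and so nearly everything it restricts is counterfactual. A modeler may know a good deal about the DM's beliefs near the plan she follows, and little about the rest. How far from that plan must symmetry be checked before one can conclude that she is Bayesian along it?

We fix a deterministic plan over $K$ actions, each with finitely many outcomes. At every node of date $t$, the modeler elicits the DM's beliefs about all experiments lasting at most $k(t)$ further periods. We call $k$ the *lookahead*, and we impose Sym only on the histories so elicited.

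To see what can go wrong, suppose the DM flips coin $a$ once. After a success she flips mostly $a$, and after a failure mostly $b$. With a short lookahead, no long history in one branch is a permutation of a history in the other. She can therefore use a different prior in each branch, provided the priors share finitely many moments. The priors can even have disjoint supports. She is then certain that the bias of $a$ reveals the result of its first flip, although she regards that bias as moderate.

Theorem 1 shows that this example locates the exact limit of PT's result. Local symmetry implies Bayesianism, along all plans that almost surely try each action infinitely often, if and only if $k(t)\geqslant t-C$ infinitely often for some constant $C$. The modeler must look as far ahead as the DM has already come.

Theorem 2, the main result, quantifies the failure when the lookahead is a fraction $\kappa$ of elapsed time plus a large constant, and forecasts are bounded away from zero. A plan may branch infinitely often, and its branches may separate and rejoin. Nevertheless, outside a countable set of $\kappa$, nothing is asymptotically worse than a single split into as many separated branches as will fit. With two coins, the limiting worst-case total variation distance from Bayesianism is
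$$\tfrac12\ \text{ for }\kappa\in(\tfrac12,1),\qquad \tfrac23\ \text{ for }\kappa\in(\tfrac13,\tfrac12),\qquad \tfrac34\ \text{ for }\kappa\in(\tfrac14,\tfrac13),\quad\ldots$$

Theorem 3 shows that, with forecasts bounded away from zero, any linear lookahead forces the DM to merge with some Bayesian. Every sublinear lookahead allows her to be certain of an event that all Bayesians consider null. In the counterexamples for all three theorems, the plan is the DM's unique optimal plan.

Theorems 4 and 5 concern irreducible plans with finite memory, again with forecasts bounded away from zero. Here the threshold falls to two periods. Among such plans that depend only on outcome counts, no lookahead is needed exactly when the counts obey $K-1$ independent conservation laws.

Section 2 sets out the framework. Section 3 treats exact consistency, Section 4 the distance from it, and Section 5 finite memory. Section 6 discusses the literature and the scope of the results. Proofs are collected in the Appendices.

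## 2 Technical Framework

Let $\mathcal A$ be a set of $K\geqslant2$ actions. Action $a$ has a finite outcome set $S_a$, and $E=\{(a,x):x\in S_a\}$. A *coin* is an action with $S_a=\{0,1\}$, where $1$ (success) is the better prize.

A *history* $h$ is a finite word in $E$, with length $|h|$ and initial segments $h_t$. The vector $c(h)\in\mathbb N^E$ counts its action-outcome pairs, and $n(h)\in\mathbb N^{\mathcal A}$ counts its actions. For such vectors, $|\cdot|$ is the sum of the entries, and $\vee,\wedge$ are the entrywise maximum and minimum.

A DM with PT's subjective expected experimentation (SEE) representation maximizes discounted expected utility given *forecasts* $\mu_{h,a}\in\Delta(S_a)$. Her *belief* $\xi$ is defined by
$$\xi(\varnothing)=1,\qquad \xi(h(a,x))=\xi(h)\,\mu_{h,a}(x).$$
The number $\xi(h)$ is revealed by the objective lottery she finds indifferent to a bet on $h$. We say $\xi$ is *$\gamma$-interior* if every $\mu_{h,a}(x)\geqslant\gamma$, and *interior* if this holds for some $\gamma>0$.

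A *plan* $p$ is a plan of action without lotteries. It assigns an action $p(h)$ to each history in the set $\mathcal H(p)$ of histories it can generate. The belief $\xi$ induces a law $P$ on the infinite paths of $p$.

Let $\Theta=\prod_a\Delta(S_a)$ and $\theta^h=\prod_{(a,x)}\theta_a(x)^{c_{a,x}(h)}$. A prior $\nu$ on $\Theta$ induces the law
$$P_\nu(h)=\int\theta^h\,d\nu(\theta),\qquad h\in\mathcal H(p).$$
We write $P_\theta$ when $\nu$ is a point mass. These are the laws that exchangeable, or equivalently strongly exchangeable, processes generate along $p$.

**Definition.** *The belief $\xi$ is **Bayesian along $p$** if $P=P_\nu$ for some prior $\nu$. Its **distance from Bayesianism** is*
$$\operatorname{dist}(\xi,p)=\inf_\nu\sup_D|P(D)-P_\nu(D)|,$$
*where $D$ ranges over Borel sets of paths.*

### 2.1 Observed Histories

For a lookahead $k:\{0,1,\ldots\}\to\{0,1,\ldots\}$, the *observed* histories are
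$$\mathcal H(p,k)=\{hu:\ h\in\mathcal H(p),\ |u|\leqslant k(|h|)\}.$$
The actions in $u$ are unrestricted. Our only axiom is the restriction of Sym to this set.

**A1.** ($k$-Sym). *If $h,h'\in\mathcal H(p,k)$ and $c(h)=c(h')$, then $\xi(h)=\xi(h')$.*

Note that $h$ and $h'$ may leave the plan at different nodes and at different dates.

## 3 Local Symmetry and Consistency

Say that $p$ *explores* under $\xi$ if, $P$-almost surely, every action is taken infinitely often.

**Theorem 1** (Exact Threshold)**.**

*(a) Suppose $\liminf_t(t-k(t))<\infty$. If $\xi$ satisfies $k$-Sym and $p$ explores, then $P=P_\nu$ for a unique prior $\nu$. If the $\liminf$ is $-\infty$, then $k$-Sym implies that $\xi$ is Bayesian along $p$ whether or not $p$ explores.*

*(b) Suppose $t-k(t)\to\infty$. With two coins, there are a plan $p$ and a $\frac14$-interior belief $\xi$ such that $p$ explores, $k$-Sym holds, and $\operatorname{dist}(\xi,p)\geqslant\frac13$.*

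*Proof.* In Appendix B. ∎

Swapping two early outcomes of an action can send the plan down a different branch. After $t$ periods the two runs may have used almost entirely different actions. Bringing them to the same counts, where symmetry applies, then takes nearly $t$ more periods. Even a lookahead of $t-\log\log t$ is too short.

## 4 The Distance from Bayesianism

### 4.1 Linear Lookahead

Give the simplex $\Delta(\mathcal A)$ of action shares the distance $\|\alpha-\alpha'\|=\frac12\sum_a|\alpha_a-\alpha'_a|$. Let $M(\kappa)$ be the largest number of points at pairwise distances greater than $\kappa$. Let $\overline M(\kappa)$ be the largest number at pairwise distances at least $\kappa$.

The function $M$ is monotone, and $M(\kappa)\leqslant\overline M(\kappa)\leqslant M(\kappa')$ for $\kappa'<\kappa$. Hence $M=\overline M$ outside a countable set. For two actions, $M(\kappa)=\lceil1/\kappa\rceil$ and $\overline M(\kappa)=\lfloor1/\kappa\rfloor+1$.

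**Theorem 2** (Packing Bounds)**.** *Fix $\kappa\in(0,1)$ and $\epsilon>0$.*

*(a) Given the actions, their outcome sets and $\gamma>0$, there is $t_0$ with the following property. Let $k(t)\geqslant\kappa(t+t_0)$ for all $t$, let $p$ be any plan, and let $\xi$ be $\gamma$-interior and satisfy $k$-Sym. Then there are a prior $\nu$, supported on $\{\theta\geqslant\gamma/4\}$, and a measure $P'$ of mass at least $1-\epsilon$, such that*
$$P'\leqslant P\qquad\text{and}\qquad P'\leqslant\overline M(\kappa)\,P_\nu .$$
*In particular, $\operatorname{dist}(\xi,p)\leqslant1-1/\overline M(\kappa)+\epsilon$.*

*(b) Suppose $\limsup_t k(t)/t\leqslant\kappa$. With $K$ coins, there are a plan $p$ and a $\frac14$-interior belief satisfying $k$-Sym with $\operatorname{dist}(\xi,p)\geqslant1-1/M(\kappa)-\epsilon$.*

*Proof.* In Appendix B. ∎

The two parts together give the exact worst case.

**Corollary 2.1.** *Take $K$ coins, $0<\gamma\leqslant\frac14$, and $\kappa\in(0,1)$ with $M(\kappa)=\overline M(\kappa)$. Let $k(t)=\lceil\kappa(t+t_0)\rceil$. As $t_0\to\infty$, the supremum of $\operatorname{dist}(\xi,p)$ over plans and $\gamma$-interior beliefs satisfying $k$-Sym converges to $1-1/M(\kappa)$.*

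### 4.2 Sublinear Lookahead

A DM who is not Bayesian may still come to agree with one. By Blackwell and Dubins (1962), if $P$ is absolutely continuous with respect to $P_\nu$, then the total variation distance between $P(\cdot\mid h_t)$ and $P_\nu(\cdot\mid h_t)$ tends to zero $P$-almost surely.

**Theorem 3** (Merging)**.**

*(a) Suppose $\liminf_t k(t)/t>0$. If $\xi$ is interior and satisfies $k$-Sym, then $P$ is absolutely continuous with respect to some $P_\nu$.*

*(b) Suppose $k(t)/t\to0$. With two coins, there are a plan, a $\frac14$-interior belief satisfying $k$-Sym, and an event $D$, such that $P(D)=1$ and $P_\nu(D)=0$ for every prior $\nu$. The plan takes each action at least once in any four consecutive periods.*

*Proof.* In Appendix B. ∎

**Remark 1.** *In part (b) of Theorems 1–3, $p$ is the unique optimal plan over the given coins for the SEE decision maker with belief $\xi$, at every discount factor (Lemma 2).*

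## 5 Plans with Finite Memory

Every node of a plan is itself a plan. Call these continuation plans its *states*.

**Definition.** *A plan $p$ has **irreducible finite memory** if it has finitely many states, $p$ can be reached from each of them, and every action is taken in some state. It is **order independent** if histories in $\mathcal H(p)$ with equal counts lead to the same state.*

**Theorem 4** (Two Periods)**.** *If $p$ has irreducible finite memory, every interior belief satisfying $2$-Sym is Bayesian along $p$. However, there are such a plan and an interior belief satisfying $1$-Sym with $\operatorname{dist}(\xi,p)=1$.*

*Proof.* In Appendix B. ∎

Finally, suppose that no counterfactual belief is observed. A *conservation law* of $p$ is a vector $v\in\mathbb R^E$ such that $v\cdot c(h)$ is bounded on $\mathcal H(p)$. These vectors form a linear space $\mathcal C(p)$.

**Theorem 5** (No Lookahead)**.** *Let $p$ have irreducible finite memory. Then $\dim\mathcal C(p)\leqslant K-1$.*

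*(a) If $\dim\mathcal C(p)=K-1$, every interior belief satisfying $0$-Sym is Bayesian along $p$.*

*(b) If $\dim\mathcal C(p)<K-1$ and $p$ is order independent, some interior belief satisfying $0$-Sym has $\operatorname{dist}(\xi,p)=1$.*

*Proof.* In Appendix B. ∎

For example, take states $0,1,2$ modulo $3$, starting at $0$. The DM flips coin $a$ in state $0$ and coin $b$ otherwise, and any success raises the state by one. If failures leave the state unchanged, then $2c_{a,1}-c_{b,1}$ is bounded, and symmetry on the path suffices.

Now let a failure of $b$ lower the state by one. The plan is still order independent, since its state is $c_{a,1}+c_{b,1}-c_{b,0}$ modulo $3$. But the histories
$$(a,0),\qquad(a,1)(b,0),\qquad(a,1)(b,1)(b,1),\qquad(a,1)(b,1)(b,0)(b,0)$$
return to state $0$ and have linearly independent counts. So $\mathcal C(p)=\{0\}$, and symmetry on the path no longer suffices.

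## 6 Further Discussion

### 6.1 Related Literature

The closest results are Theorems 6 and 7 of PT; see also the published version, Piermont and Teper (2019). Related representations appear in Liu et al. (2023) and Kausik et al. (2024), and Christandl and Toner (2009) give a finite-horizon approximation for conditional distributions. All of these impose invariance across every sequence of actions, so the question of how far to depart from a given plan does not arise.

Along particular plans there are classical results. A fixed sequence of actions leads to de Finetti's (1938) partial exchangeability. A plan whose next action is its last outcome leads to the Markov exchangeability of Diaconis and Freedman (1980). In that case the $K-1$ conservation laws say that each state is entered about as often as it is left. Theorem 5 identifies this as the property that makes their conclusion extend to other order independent plans with irreducible finite memory.

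For a single sequence, Fortini et al. (2000) characterize exchangeability by order-invariant forecasts and two-step symmetry after every history. Berti et al. (2004) study sequences whose forecasts are merely martingales; Fortini and Petrone (2024) survey both. Theorem 3(b) shows that no bounded-step condition of this kind suffices when it is imposed only at the nodes of an arbitrary plan.

Several tools are borrowed. Recording outcomes in one row per action is the successor-state device of Fortini et al. (2002). Lemma 3 combines the block decomposition of Diaconis and Freedman with a standard argument on semigroup characters (Ressel, 1985). The proof of Theorem 5 uses the usual Perron–Frobenius exponential family of Markov chains. Takeuchi and Nagaoka (2017) answer a related question by determining which context tree models are exponential families.

### 6.2 A Comment on the Scope of the Results

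Our modeler sees beliefs at every node of the plan, which is more than a single realized path reveals. This strengthens the negative results. The positive results concern the law along the plan, since beliefs at unobserved histories are unrestricted.

Three cases are left open. Theorem 2 gives only bounds when $M(\kappa)<\overline M(\kappa)$. We do not know whether its upper bound holds without interiority. Theorem 5 does not classify order dependent plans with fewer than $K-1$ conservation laws.

## A Lemmas

An *array* of size $m\in\mathbb N^{\mathcal A}$ has, for each $a$, a row of $m_a$ outcomes from $S_a$. Every history determines an array. For an array $w$, we write $c(w)$ for its counts, $|w|$ for its number of entries, and $\bar w\in\Theta$ for its row frequencies. To *run* $p$ on an array is to read the next unread entry of row $a$ whenever $p$ takes $a$.

Under $k$-Sym, let $\varphi(c)$ be the common probability of the observed histories with counts $c$, and set $\varphi(w)=\varphi(c(w))$. If $g\in\mathcal H(p)$, $c\geqslant c(g)$ and $|c|<|g|+k(|g|)$, then for every action $a$,
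$$\varphi(c)=\sum_{x\in S_a}\varphi(c+\mathbf 1_{(a,x)}).\tag{1}$$
Indeed, $c$ is the count vector of an extension of $g$ whose one-step extensions are all observed.

We use two standard facts.

- *Partial exchangeability* (de Finetti, 1938; PT, Theorem 5). A law on infinite arrays that is invariant under finite permutations within each row is a mixture, over $\theta\in\Theta$, of the laws with independent entries and row $a$ drawn from $\theta_a$.
- *Hoeffding's (1963) inequality.* In a uniformly shuffled finite row, the number of occurrences of an outcome among the first $j$ entries differs from its mean by more than $s$ with probability at most $2e^{-2s^2/j}$.

Let $I=[\frac13,\frac23]$.

**Lemma 1.** *Let $\rho$ be an atomless probability on $I$, and let $N,M\geqslant1$. There are $M$ atomless probabilities, with pairwise disjoint supports contained in $\operatorname{supp}\rho$, whose first $N$ moments equal those of $\rho$.*

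*Proof.* Let $f(r)=(r,\ldots,r^N)$. The point $\int f\,d\rho$ is interior to the convex hull of $f(\operatorname{supp}\rho)$. Otherwise a supporting hyperplane would give a nonzero polynomial vanishing on the infinite set $\operatorname{supp}\rho$. The point is therefore interior to the hull of finitely many $f(r_i)$ with $r_i\in\operatorname{supp}\rho$, and it stays in the hull when these vectors are slightly perturbed.

Close to each $r_i$, choose closed intervals $I_{i,1},\ldots,I_{i,M}$ of positive $\rho$-measure, with all the intervals disjoint. For each $j$, a suitable mixture over $i$ of the measures $\rho(\cdot\mid I_{i,j})$ has the required moments. ∎

When all actions are coins and $r\in I$, write $r^h$ and $P_r$ for the case in which every coin has success probability $r$.

**Lemma 2.** *Let all actions be coins, and let $k\geqslant2$ be nondecreasing. Let $N_1<N_2<\cdots$ be a finite or infinite sequence. Suppose each observed $h$ with $|h|>N_j$ has a label $\sigma_j(h)$ from a finite set, where*

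*(i) $\sigma_j(h)$ depends only on the first $N_j$ periods of $h$, and*

*(ii) observed histories with equal counts have equal labels.*

*Write $\sigma(h)$ for the string of labels $\sigma_j(h)$ with $N_j<|h|$. Then there are probabilities $\rho_\sigma$ on $I$ and a $\frac14$-interior belief satisfying $k$-Sym such that*
$$\xi(h)=\int r^h\,d\rho_{\sigma(h)}(r),\qquad h\in\mathcal H(p,k).\tag{2}$$
*The supports of the $\rho_\sigma$ shrink as a string is extended, and are disjoint for distinct strings of equal length. Moreover, $p$ is uniquely optimal under $\xi$ at every discount factor.*

*Proof.* Let $\rho_\varnothing$ be uniform on $I$. Obtain the measures $\rho_{\sigma_1\ldots\sigma_j}$ from $\rho_{\sigma_1\ldots\sigma_{j-1}}$ by Lemma 1, matching $N_j$ moments. Define $\xi$ on observed histories by (2). By (ii), $k$-Sym holds.

We check that $\xi(h)=\xi(h(a,0))+\xi(h(a,1))$ whenever these extensions are observed. By (i), all observed one-step extensions of $h$ have the same string. It is the string of $h$, unless $|h|=N_j$ for some $j$. In that case $r^h$ is a polynomial of degree $N_j$, so its integral is unchanged by the new label.

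It follows that the success forecast at $h$ is a number $f(h)\in I$, common to all actions whose extensions are observed. For every unobserved extension, set the success forecast to $\frac14$. This defines the belief.

If all two-step extensions of $h$ are observed, then for any actions $a,b$,
$$\sum_x\xi(h(a,x)(b,1))=\sum_x\xi(h(b,1)(a,x))=\xi(h(b,1)).\tag{3}$$
Thus the expected next value of $f$ is $f(h)$, whichever action is taken. From $h\in\mathcal H(p)$, following $p$ therefore gives success with probability $f(h)\geqslant\frac13$ in every future period. Deviating at $h$ gives probability $f(h)$ for $k(|h|)$ periods and $\frac14$ thereafter, whatever is done next. Every history has positive probability, so every deviation is strictly worse. ∎

In applying Lemma 2 we may replace $k(t)$ by $\max\{2,k(0),\ldots,k(t)\}$. This strengthens $k$-Sym and preserves the hypotheses of part (b) of Theorems 1–3. We do so without further comment. An observed history *leaves at* $t$ if its longest initial segment in $\mathcal H(p)$ has length $t$. Its length is then at most $t+k(t)$.

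For a plan with irreducible finite memory, a *loop* is a history in $\mathcal H(p)$ that ends in state $p$. A *block* is a nonempty loop with no intermediate return to $p$.

**Lemma 3.** *Let $p$ have irreducible finite memory, and let $\xi$ be interior and satisfy $0$-Sym. Then the path almost surely splits into blocks, and every block occurs infinitely often. The blocks are conditionally i.i.d. with a random law $R$. Almost surely there is $z\in\mathbb R^E$ such that $R(u)=e^{z\cdot c(u)}$ for all blocks $u$.*

*Proof.* The first claim follows from interiority and the conditional Borel–Cantelli lemma. Permuting the blocks of a loop gives a loop with the same counts. So the blocks are exchangeable, and de Finetti's theorem provides $R$. Since every block occurs, $R$ is almost surely strictly positive.

Extend $R$ multiplicatively to loops, so that $\xi(u)=\mathbb E R(u)$. If loops $u,v$ have equal counts, then
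$$\mathbb E(R(u)-R(v))^2=\xi(uu)-2\xi(uv)+\xi(vv)=0.$$
Almost surely, then, $\log R$ is an additive function of loop counts. It extends to the subgroup of $\mathbb Z^E$ that they generate, and hence to a linear functional on $\mathbb R^E$. ∎

## B Proofs of the Main Theorems

### B.1 General Plans

**Proof of Theorem 1.**

[Step 1: Swapping two entries.] Fix integers $t\geqslant m$, and let $\pi$ transpose two of the first $m$ entries of one row. For an infinite array $\omega$, let $n^t(\omega)$ count the actions taken when $p$ is run on $\omega$ for $t$ periods. Set
$$N(\omega)=n^t(\omega)\vee n^t(\pi\omega)\vee m\mathbf 1 ,$$
and note that $N(\pi\omega)=N(\omega)$.

Consider the following experiment. Follow $p$ for $t$ periods. Next, in a fixed order, fill every row to at least $m$ entries. Finally, run $p$ on the transposed array for $t$ periods, taking an action only when a new entry is needed. On $\omega$, this experiment reads exactly the subarray of size $N(\omega)$. Its set of terminal arrays is therefore invariant under $\pi$.

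Let $Q$ be the law of the terminal array under $\xi$. If $|w|\leqslant t+k(t)$, then both $w$ and $\pi w$ come from observed histories, so $Q(w)=Q(\pi w)$. Let $Q_{m,t}$ be the law of the first $m$ entries of all rows, which does not depend on $\pi$. For each event $D$ concerning these entries,
$$|Q_{m,t}(D)-Q_{m,t}(\pi D)|\leqslant Q\big(|w|>t+k(t)\big).\tag{4}$$
□

[Step 2: Part (a).] Choose $C$ such that $k(t)\geqslant t-C$ infinitely often, and let $m\geqslant C$. Let $B_t$ be the event that some action is taken fewer than $m$ times in the first $t$ periods. Outside $B_t$,
$$|N(\omega)|=2t-|n^t(\omega)\wedge n^t(\pi\omega)|\leqslant2t-\sum_a\min\{m,n^t_a(\pi\omega)\}\leqslant 2t-m.$$
So for infinitely many $t$, the right side of (4) is at most $P(B_t)$.

If $p$ explores, then $P(B_t)\to0$ and the path determines an infinite array. The law of its first $m$ columns is within $P(B_t)$ of $Q_{m,t}$. Hence the law of the array is invariant under every transposition within a row. Partial exchangeability gives $P=P_\nu$. The prior is unique because it is the law of the limiting row frequencies.

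If the $\liminf$ is $-\infty$, choose for each $m$ a date $t\geqslant m$ with $k(t)\geqslant t+Km$. Then the right side of (4) vanishes. Also, running $p$ on an array drawn from $Q_{m,t}$ reproduces $P$ for $m$ periods. Extend these laws arbitrarily to infinite arrays, take a weak limit point as $m\to\infty$, and apply partial exchangeability. □

[Step 3: Part (b).] The quantity $e(\ell)=\min\{t-k(t):t+k(t)\geqslant\ell\}$ tends to infinity. Choose an infinite set $J\subseteq\{2,3,\ldots\}$ so sparse that $j(\ell)=|J\cap[1,\ell]|$ satisfies $2j(\ell)+1<e(\ell)$ for all large $\ell$.

The plan first flips $a$. After a success, it flips $b$ at dates in $J$ and $a$ otherwise. After a failure, it flips $a$ at dates in $J$ and $b$ otherwise.

Suppose observed histories $h,h'$ of length $\ell>k(0)$ have equal counts, and begin with a success and a failure respectively. Let them leave at $t$ and $t'$. Then
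$$\ell=n_a(h)+n_b(h')\geqslant t+t'-1-2j(\ell).$$
Also $\ell\leqslant2t-e(\ell)$ and $\ell\leqslant2t'-e(\ell)$, so $\ell\leqslant t+t'-e(\ell)$. These inequalities are incompatible for large $\ell$. Thus Lemma 2 applies for a large $N_1$, with the first outcome as the only label $\sigma_1$.

By (2), the limiting success frequency of $a$ lies in $\operatorname{supp}\rho_{\sigma_1}$ with $P$-probability one. Under $P_\theta$, this event requires $\theta_a(1)\in I$ and one particular first outcome. It therefore has probability at most $\frac23$ under every $P_\nu$. □ ∎

**Proof of Theorem 2(a).**

The idea is to sort histories by their outcome frequencies and to choose at most $\overline M(\kappa)$ representatives in each class. Each representative defines a prior on its class. We bound the mass of that prior, and then show that together these priors dominate most of $P$.

[Step 0: Constants.] Write $M=\overline M(\kappa)$, and assume $\epsilon<\frac13$. By compactness, there is $\kappa'\in(0,\kappa)$ such that any $M+1$ points of $\Delta(\mathcal A)$ include two within distance $\kappa'$. Set
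$$\eta=\frac{\kappa-\kappa'}{2K},\qquad\beta=\frac{\gamma\eta}{24},\qquad\tau_t=t+t_0,\qquad d_t=\lceil\eta\tau_t\rceil .$$
Choose $\beta'\in(0,\beta]$ with $(1+4\beta'/\beta)^{|E|}\leqslant1+\epsilon$. Take an integer $t_0\geqslant32$ so large that, for all $t\geqslant0$,
$$Kd_{t+1}+1\leqslant(\kappa-\kappa')\tau_t,\qquad\tau_t^{0.9}\leqslant\gamma\eta\tau_t/4,\tag{5}$$
and such that
$$4|E|(1+1/\eta)\sum_{j\geqslant\sqrt{t_0}}j^{-1.6}\leqslant\epsilon,\qquad2|E|\sum_{j\geqslant d_0}e^{-2\beta'^2j}\leqslant\epsilon.\tag{6}$$
In particular, $k\geqslant3$. We work with a horizon $T$, and asymptotic notation refers to $T\to\infty$. □

[Step 1: Most runs are typical.] Follow $p$ for $T$ periods, obtaining $h$. Then take each action $d_T$ more times in a fixed order, and let $u$ be the array of these new outcomes. Call $(h,u)$ *typical* if $\bar u\geqslant\gamma/2$ and
$$|c_{a,x}(h_t)-\bar u_a(x)\,n_a(h_t)|\leqslant\tau_t^{0.9}\quad\text{for all }t\leqslant T,\ (a,x)\in E.\tag{7}$$
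We claim that this has probability at least $1-\epsilon-o(1)$. The first condition fails with probability $o(1)$, by $\gamma$-interiority and the martingale law of large numbers.

For the second, fix $e=(a,x)$, and let $Y_t$ be the difference inside the absolute value in (7). For $g\in\mathcal H(p)$, define a linear functional on polynomials of degree at most three by
$$\Lambda_g(y^j)=\xi(ge^j)/\xi(g),$$
where $e^j$ denotes $j$ repetitions of $e$. Let $q$ have degree at most two. Moving the next on-path pair past $e^j$, as in (3), shows that $\Lambda_{h_t}(q)$ is a martingale. If $p(g)=a$, outcome $x$ contributes $\Lambda_g(yq)$ to its expected next value. The other outcomes therefore contribute $\Lambda_g((1-y)q)$ in total.

Let $V_t=\Lambda_{h_t}\big((c_e(h_t)-n_a(h_t)y)^2\big)$. When an action other than $a$ is taken, the expected increment of $V_t$ is zero. When $a$ is taken, the identity
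$$y\,(c+1-(n+1)y)^2+(1-y)(c-(n+1)y)^2=(c-ny)^2+y(1-y)$$
shows that the expected increment is $\Lambda_{h_t}(y-y^2)\leqslant1$. Hence $\mathbb EV_t\leqslant t$.

By $k$-Sym,
$$\mathbb E[\bar u_a(x)\mid h]=\Lambda_h(y),\qquad\mathbb E[\bar u_a(x)^2\mid h]\leqslant\Lambda_h(y^2)+1/d_T.$$
Expanding $Y_t^2$ and using the martingale property gives
$$\mathbb EY_t^2\leqslant\mathbb EV_t+t^2/d_T\leqslant(1+1/\eta)\,t .$$

Apply Chebyshev's inequality at the dates $t\leqslant T$ for which $\tau_t$ is a square. By (6), with probability at least $1-\epsilon$ we have $|Y_t|\leqslant\tau_t^{0.9}/2$ at all these dates and for all $e$. Every date $t$ lies at most $2\sqrt{\tau_t}\leqslant\tau_t^{0.9}/2$ periods after such a date or after date $0$. Since $Y_0=0$ and $|Y_{t+1}-Y_t|\leqslant1$, (7) follows. □

[Step 2: Cells and representatives.] Let $\lambda$ be the law of the row frequencies when each action is taken $d_0$ times from date $0$. Partition $\mathbb R^E$ into a grid of cubes of side $\beta$, called cells. Let $C^+$ and $C^{++}$ be the sets of points within sup-distance $\beta'$ and $2\beta'$ of the cell $C$. Under a uniformly random translation of the grid, a given point lies on average in $(1+4\beta'/\beta)^{|E|}$ of the sets $C^{++}$. We can therefore fix a grid, independent of $T$, with
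$$\sum_C\lambda(C^{++})\leqslant1+\epsilon.\tag{8}$$

For each cell $C$, consider the histories $h$ that belong to a typical pair $(h,u)$ with $\bar u\in C$. Among them, choose a maximal family $\mathcal R_C$ whose shares $n(h)/T$ are pairwise more than $\kappa'$ apart. Then $|\mathcal R_C|\leqslant M$. For $g\in\mathcal R_C$, let $W_{C,g}$ be the set of all arrays $w$ of size $n(g)+d_T\mathbf 1$ with $\bar w\in C^+$. □

[Step 3: The mass of a representative.] We claim that every $w\in W_{C,g}$ satisfies $c(w)\geqslant c(g)$, so that $\varphi(w)$ is defined, and that
$$\sum_{w\in W_{C,g}}\varphi(w)\leqslant\frac{\lambda(C^{++})}{1-\epsilon}.\tag{9}$$

Let $\theta=\bar u\in C$ come from a typical pair $(g,u)$. Let $t\leqslant T$, and let $v$ be any array of size at least $n(g_t)+d_t\mathbf 1$ with $\bar v\in C^{++}$. Then $\bar v\geqslant\theta-3\beta>0$ entrywise. Using $\theta\geqslant\gamma/2$, $n_a(g_t)+d_t\leqslant2\tau_t$, (5) and (7), we obtain
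$$\begin{aligned}c_{a,x}(v)&\geqslant(\theta_a(x)-3\beta)(n_a(g_t)+d_t)\\&\geqslant\theta_a(x)n_a(g_t)+\gamma\eta\tau_t/2-6\beta\tau_t\ \geqslant\ c_{a,x}(g_t).\end{aligned}\tag{10}$$
Taking $t=T$ proves the first assertion.

Now choose a chain of sizes from $d_0\mathbf 1$ to $n(g)+d_T\mathbf 1$ that raises one coordinate by one at each step and passes through every $n(g_t)+d_t\mathbf 1$. Call an array whose size is on the chain *tame* if it, and all its truncations to earlier sizes on the chain, have frequencies in $C^{++}$.

Consider a step of the chain between the sizes indexed by $t$ and $t+1$. A tame array before the step has counts at least $c(g_t)$, by (10). Its extensions have at most $t+1+Kd_{t+1}\leqslant t+k(t)$ entries. So (1) applies, and the total $\varphi$-mass of tame arrays cannot increase. This mass starts at $\lambda(C^{++})$.

Finally, shuffle the rows of any $w\in W_{C,g}$ uniformly. By Hoeffding's inequality and (6), the result is tame with probability at least $1-\epsilon$. Shuffling preserves both $\varphi$ and $W_{C,g}$, which proves (9). □

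[Step 4: Extending a run to meet its representative.] Continue the experiment of Step 1 whenever $(h,u)$ is typical. Let $C$ be the cell containing $\bar u$. By maximality, some $g\in\mathcal R_C$ has shares within $\kappa'$ of those of $h$; select one by a fixed rule. Take further actions in a fixed order until the array $z$ of all outcomes has size
$$(n(h)\vee n(g))+d_T\mathbf 1 .$$
The resulting history is observed, because $|z|\leqslant T+\kappa'T+Kd_T\leqslant T+k(T)$. Let $w$ be the truncation of $z$ to size $n(g)+d_T\mathbf 1$. Call the run *accepted* if $w\in W_{C,g}$.

We claim that a run is typical but not accepted with probability $o(1)$. Given $h$, there are $O(1)$ possible final sizes, since only finitely many cells meet $\Theta$. Fix one, and consider the experiment that always continues to that size. Under $k$-Sym, its outcomes after date $T$ are exchangeable within rows, and each row has between $d_T$ and $\tau_T$ of them.

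By Hoeffding's inequality, with probability $1-o(1)$ uniformly in $h$, every initial segment of these new rows has counts within $T^{2/3}$ of its length times the frequency of the whole new row. The rows of $u$ are among these segments. So every such segment of row $a$, of length $j$, has counts within $O(T^{2/3})$ of $j\bar u_a$. A union bound over the final sizes gives the same conclusion for the actual experiment.

Row $a$ of $w$ consists either of the $a$-outcomes of some $h_t$, or of all the $a$-outcomes of $h$ followed by one of these segments. Its length is at least $\eta T$. With (7), this gives $\bar w-\bar u=O(T^{-0.1})$, and so $\bar w\in C^+$ for large $T$. Accepted runs therefore have probability at least $1-\epsilon-o(1)$. □

[Step 5: Each array is charged at most once.] Fix $C$, $g$ and $w\in W_{C,g}$. We claim that the accepted runs producing $(C,g,w)$ have total probability at most $\varphi(w)$. Each such run is determined by its array $z$ and has probability $\varphi(z)$.

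Consider a second procedure, which starts with the array $w$ already written. Run $p$ on it for $T$ periods, and then read $d_T$ further entries of each row. Append a new entry whenever a row is exhausted, but stop if the number of entries reaches $T+k(T)$.

Since $c(w)\geqslant c(g)$, equation (1) applies at every branching of this procedure. The values of $\varphi$ on its terminal arrays thus sum to $\varphi(w)$. Each of the arrays $z$ above is terminal: on $z$ the procedure generates the same $h$, and it ends at size $(n(g)+d_T\mathbf 1)\vee(n(h)+d_T\mathbf 1)$, which is the size of $z$. This proves the claim. □

[Step 6: The prior.] Define
$$\nu_T=\sum_C\sum_{g\in\mathcal R_C}\sum_{w\in W_{C,g}}\varphi(w)\,\delta_{\bar w}.$$
By (8) and (9), its mass is at most $M(1+\epsilon)/(1-\epsilon)$. It is supported on $\{\theta\geqslant\gamma/4\}$, because $\gamma/2-2\beta\geqslant\gamma/4$.

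For a fixed $h'\in\mathcal H(p)$, let $P'_T(h')$ be the probability of an accepted run beginning with $h'$. For large $T$, in such a run the rows of $w$ begin with the rows of $h'$. The fraction of the shuffles of $w$ with this property is $\bar w^{\,h'}+o(1)$ uniformly in $w$, because all rows have length at least $d_T$. Step 5 now gives
$$P'_T(h')\leqslant\int\theta^{h'}d\nu_T+o(1).$$
Clearly also $P'_T(h')\leqslant P(h')$.

Pass to a subsequence along which $\nu_T$ converges weakly and every $P'_T(h')$ converges. The limits are additive on the finitely branching tree $\mathcal H(p)$, so they define a measure $P'\leqslant P$ of mass at least $1-\epsilon$. If $\nu$ is the normalized limit of $\nu_T$, then
$$P'\leqslant M\,\frac{1+\epsilon}{1-\epsilon}\,P_\nu$$
on cylinders, and hence on all Borel sets.

Multiplying $P'$ by $(1-\epsilon)/(1+\epsilon)$ proves the assertion with $3\epsilon$ in place of $\epsilon$, which suffices. The distance bound follows because $P$ and $P_\nu$ both dominate $P'/M$. □ ∎

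**Proof of Theorem 2(b).**

Let $M=M(\kappa)$. Choose strictly positive shares $\alpha^0,\ldots,\alpha^{M-1}$ at pairwise distances greater than $\kappa$. The plan flips coin $a$ for $L$ periods, and $\sigma_1$ is the number of successes modulo $M$. It then follows a fixed sequence of actions with $n(h_t)=t\alpha^{\sigma_1}+O(1)$. Choose $L$ so large that, for every success probability in $I$, each residue has probability at most $1/M+\epsilon$.

Suppose two observed histories of length $\ell>L+k(L)$ have equal counts and labels $i\neq j$. Let $t$ be the earlier of the dates at which they leave. Their common action counts are at least $t(\alpha^i\vee\alpha^j)-O(1)$. Therefore
$$t\,(1+\|\alpha^i-\alpha^j\|)-O(1)\leqslant\ell\leqslant t+k(t).$$
This bounds $t$, and hence $\ell$. So Lemma 2 applies with a single label and a large $N_1$.

Under $P$, the limiting success frequency of $a$ lies in $\operatorname{supp}\rho_{\sigma_1}$ almost surely. Under $P_\theta$, this event requires $\theta_a(1)\in I$ and one particular residue. It has probability at most $1/M+\epsilon$. ∎

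**Proof of Theorem 3.**

[Step 1: Part (a).] Let $\xi$ be $\gamma$-interior, and choose $\kappa\in(0,1)$ with $k(t)\geqslant\kappa t$ for all large $t$. Fix $j$. If $s$ is large enough, Theorem 2(a) applies with $\epsilon=1/j$ to the continuation plan and conditional belief after each $g\in\mathcal H(p)$ of length $s$, with lookahead $t\mapsto k(s+t)$. Let $\nu_{j,g}$ be the resulting prior.

On its support, $\theta^g\geqslant(\gamma/4)^s$. So a $P_{\nu_{j,g}}$-null event has conditional $P$-probability at most $1/j$ given $g$. Let $\nu$ be a mixture, with positive weights, of all the countably many $\nu_{j,g}$. A $P_\nu$-null event then has $P$-probability at most $1/j$ for every $j$. □

[Step 2: The plan for part (b).] We choose odd dates $t_1<t_2<\cdots$ below, and let $\sigma_j$ be the outcome at date $t_j$. The plan flips $b$ at all odd dates. If $\sigma_j=1$, it also flips $b$ at those odd multiples of $4^j$ that exceed $t_j$. At all other dates, including those congruent to $2$ modulo $4$, it flips $a$.

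Suppose the label sequences of two paths first differ at $j$. Later labels affect only multiples of $4^{j+1}$. So the numbers of $b$-flips on the two paths by date $\ell$ differ by at least
$$\frac{\ell-t_j}{2\cdot4^j}-1-\frac{\ell}{4^{j+1}}\ \geqslant\ \frac{\ell}{4^{j+1}}-t_j-1.\tag{11}$$

Set $t_1=1$. Given $t_j$, choose $N_j\geqslant t_j+k(t_j)$ such that the right side of (11) exceeds $2k(\ell)$ for all $\ell>N_j$. Then choose an odd $t_{j+1}>\max\{N_j,16^j\}$.

An observed history of length $\ell>N_j$ follows $p$ through date $t_j$, so its first $j$ labels are defined. It also agrees with a path of $p$ in all but at most $k(\ell)$ of its periods. By (11), observed histories with equal counts have equal labels. Let $\xi$ be given by Lemma 2. □

[Step 3: Singularity.] Write $T=t_{j+1}$, so that $N_j<T\leqslant N_{j+1}$. Let $D_j$ be the event that some $r\in\operatorname{supp}\rho_{\sigma_1\ldots\sigma_j}$ satisfies
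$$|c_{b,1}(h_T)-r\,n_b(h_T)|\leqslant T^{3/4}.$$
Under $P_r$, the difference inside the absolute value has mean zero and variance at most $T$. So the inequality fails with $P_r$-probability at most $T^{-1/2}$. Summing (2) over the $2^j$ strings gives
$$P(D_j^c)\leqslant2^jT^{-1/2}\leqslant2^{-j}.$$
Hence the event $D$, that $D_j$ holds for all large $j$, has $P(D)=1$.

Under $P_\theta$, the success frequency of $b$ converges to $\theta_b(1)$, and $n_b(h_T)\geqslant T/2$. The supports are closed and nested, so almost surely on $D$ we have $\theta_b(1)\in\operatorname{supp}\rho_{\sigma_1\ldots\sigma_j}$ for every $j$. This requires $\theta_b(1)\in I$, and by disjointness it is possible for at most one label sequence. The labels are independent flips of $b$, so that sequence has probability zero. Thus $P_\theta(D)=0$ for every $\theta$. □ ∎

### B.2 Finite Memory

**Proof of Theorem 4.**

[Step 1: Two periods suffice.] Under $2$-Sym, the calculation in (3) shows that $\mu_{h_t,a}(x)$ is a $P$-martingale for every $(a,x)$. The limits form a random $\theta\in\Theta$, which is strictly positive by interiority.

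Let $R$ be as in Lemma 3, and fix a block $u$. The conditional probability that the next block is $u$ converges almost surely to $R(u)$. On the infinitely many occasions when the next block is in fact $u$, this probability is a product of forecasts along the realized path, so it converges to $\theta^u$. Hence $R(u)=\theta^u$ for all blocks, and $P=P_\nu$ with $\nu$ the law of $\theta$. □

[Step 2: One period does not.] Take one coin and four actions $s_{i,x}$, for $i\in\{1,2\}$ and $x\in\{0,1\}$, each with a single outcome. The plan proceeds in rounds whose phase $i$ alternates between $1$ and $2$. In each round it flips the coin and, on outcome $x$, takes $s_{i,x}$ three times.

Split any history into its longest initial sequence of complete rounds and a remainder. Let the success forecast after that history be $i/3$, where $i$ is the phase following those rounds.

For a history in $\mathcal H(p,1)$, no $s_{i,x}$ occurs three times in the remainder. Dividing the count of $s_{i,x}$ by three and rounding down thus recovers the number of complete rounds of type $(i,x)$. These numbers, with $c(h)$, determine the current phase and the counts of the remainder. They therefore determine $\xi(h)$, and $1$-Sym holds.

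Under $P$, the limiting success frequencies in the two phases are $\frac13$ and $\frac23$. Under every $P_\nu$ they are equal. □ ∎

**Proof of Theorem 5.**

[Step 1: A family of Markov beliefs.] A vector is a conservation law exactly when it is orthogonal to the counts of all loops. This is because loops can be repeated, and every history in $\mathcal H(p)$ extends to a loop in boundedly many steps.

Let $a(q)$ be the action at state $q$, and let $qx$ be the state that follows outcome $x$. For $z\in\mathbb R^E$, the matrix
$$B_z(q,q')=\sum_{x:\,qx=q'}e^{z_{a(q),x}}$$
is irreducible. Let $e^{F(z)}$ be its Perron root, and let $\psi_z$ be its positive right eigenvector with $\psi_z(p)=1$. Both are continuous in $z$. The forecasts $e^{z_{a(q),x}-F(z)}\psi_z(qx)/\psi_z(q)$ define the law
$$P^z(h)=e^{z\cdot c(h)-F(z)|h|}\,\psi_z(q(h)),\tag{12}$$
where $q(h)$ is the state after $h$.

We have $P^z=P^{z'}$ if and only if $z-z'\in\mathcal C(p)\oplus\mathbb R\mathbf 1$. Necessity follows by comparing (12) on loops. Conversely, for such $z,z'$ there is a constant $s$ with $P^z(u)=e^{s|u|}P^{z'}(u)$ for all blocks $u$. Both block laws sum to one, so $s=0$.

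The laws (12) are thus parametrized by the vector space
$$Z=\mathbb R^E/(\mathcal C(p)\oplus\mathbb R\mathbf 1),\qquad\dim Z=|E|-1-\dim\mathcal C(p).$$
□

[Step 2: Counting dimensions.] For strictly positive $\theta\in\Theta$ we have $P^{\log\theta}=P_\theta$. Since every action is used, $\theta\mapsto[\log\theta]$ is a smooth injection into $Z$ from a manifold of dimension $|E|-K$. By invariance of domain, $|E|-K\leqslant\dim Z$, which is the inequality $\dim\mathcal C(p)\leqslant K-1$.

The image consists of the laws (12) whose forecasts agree at all states that take the same action. It is therefore closed. □

[Step 3: Part (a).] If the dimensions are equal, the image is also open, again by invariance of domain. So it is all of $Z$.

Take $R$ and $z$ from Lemma 3. Both $e^{z\cdot c(u)}$ and $P^z(u)$ sum to one over blocks, so $F(z)=0$ and $R$ is the block law of $P^z$. Hence $R$ is almost surely the block law of some $P_\theta$. This $\theta$ is measurable, being the vector of limiting outcome frequencies. Its law is the required prior. □

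[Step 4: Part (b).] If $\dim\mathcal C(p)<K-1$, the image has Lebesgue measure zero in $Z$. Choose $z$ outside it, and extend the forecasts of $P^z$ to a belief by using uniform forecasts off the plan. This belief is interior. By (12) and order independence, it satisfies $0$-Sym.

Under $P^z$, two states that take the same action are almost surely visited infinitely often and have different limiting outcome frequencies. This event is null under every $P_\theta$, so the distance from Bayesianism is one. □ ∎
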